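# Conditions for maximum compatibility to recover a tree from long sequences under the symmetric r-state model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the statistical consistency of maximum compatibility on fully resolved trees of any size, under the symmetric $r$-state model. Let $p_-$ be the smallest mutation probability on an interior edge and $p_+$ the largest on any edge. For $r=2$, the method is consistent on all trees with these two values if and only if $p_-(1-p_-)\ge p_+^2/(1-2p_+)^2$. For each fixed $r$, it is consistent whenever $p_-\ge(1+C_rp_+)p_+^2/(r-1)$, where $C_r$ depends only on $r$. The coefficient $1/(r-1)$ is best possible.

**Key words.** Phylogenetic trees, maximum compatibility, statistical consistency, convex characters.

**AMS subject classifications.** 05C05, 92D15

**Abbreviated title.** Consistency of maximum compatibility

## 1 Preliminaries

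*Maximum compatibility* (MC) estimates an evolutionary tree by fitting as many characters as possible without homoplasy [5]. It has been studied for noisy data [9] and is used to reconstruct the recent history of pathogens [1], [12].

Our trees have a leaf set $\mathcal L$ of size $n$ and are *fully resolved*, so every interior vertex has degree 3. An edge is *pendant* if it meets a leaf and *interior* otherwise. Deleting a set of edges from a tree $T'$ produces a partition of $\mathcal L$, and such partitions are called *convex* on $T'$. A *split* is a partition with two blocks, and the splits *of* $T'$ are those produced by single edges. Standard facts about splits and convexity can be found in [10].

A *character* is a map $f:\mathcal L\to\{0,\dots,r-1\}$. It is *compatible* with $T'$ if the partition it induces is convex on $T'$, or equivalently if its parsimony score is $|f(\mathcal L)|-1$. MC returns the trees compatible with the largest number of the given characters.

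In the *$N_r$ model* [6] we have a tree $T=(V,E)$ with $n\ge4$, and numbers $p(e)\in(0,\frac{r-1}{r})$. One vertex receives a uniformly random state. Independently on each edge $e$, the state changes with probability $p(e)$, and the new state is uniform among the other $r-1$. The states at the leaves form a random character. MC is *statistically consistent* for $(T,p)$ if, given independent characters, it returns $T$ alone with probability tending to 1 as their number grows. Put

$$p_-:=\min\{p(e):e\text{ interior}\},\qquad p_+:=\max\{p(e):e\in E\}.$$

Felsenstein [2] showed that MC and maximum parsimony can be inconsistent on four leaves, and the two-state four-leaf case is characterized in [7]. For arbitrary trees, the strongest condition for MC that we know of is Theorem 1(2) of Steel [11]. It states that MC is consistent when $r=2$ and

$$p_-\ge p_+z+2z^2(1+z),\qquad z=p_-+p_+. \tag{1}$$

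Steel asked for an extension to $r>2$, and for the gap between necessary and sufficient conditions to be narrowed.

We answer both questions for MC. For $r=2$ we replace (1) by the exact condition on $(p_-,p_+)$. For every fixed $r$ we give a condition that is independent of $n$ and asymptotically best possible as $p_+\to0$.

## 2 Conditions for correct tree reconstruction

We first express consistency as an inequality between weighted sums of partitions.

**Definitions.** The *weight* of an edge is $\theta_e:=p(e)/((r-1)(1-p(e)))$. Let $\theta_\pm$ be the weights corresponding to $p_\pm$, and for $C\subseteq E$ let $\theta_C:=\prod_{e\in C}\theta_e$. For a character $f$ let

$$Z(f):=\sum_h\ \prod_{e=\{u,v\}:\,h(u)\ne h(v)}\theta_e,$$

where $h$ ranges over the extensions of $f$ to $V$. Let $Z_0$ be this sum for a constant character. If $f$ induces the partition $\pi$, put $w(\pi):=Z(f)/Z_0$. Finally, with $(r)_k=r(r-1)\cdots(r-k+1)$, let

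$$\Phi(T'):=\sum_{\pi\text{ convex on }T',\ |\pi|\le r}(r)_{|\pi|}\,w(\pi).$$

**Lemma 1** *MC is consistent if $\Phi(T)>\Phi(T')$ for all $T'\ne T$. It is inconsistent if $\Phi(T)<\Phi(T')$ for some $T'$.*

*Proof:* The probability of $f$ is $\frac1rZ(f)\prod_e(1-p(e))$. So the probability of compatibility with $T'$ is a fixed positive multiple of $\Phi(T')$. Apply the law of large numbers. □

When $r=2$ we write $Z(A)$ and $w(A)$ for the values at the indicator function of $A\subseteq\mathcal L$. Thus $w(A)=w(\mathcal L\setminus A)$ and $w(\emptyset)=1$. We write $A\pm a$ for adding or removing a leaf, $w(a)$ for $w(\{a\})$, and $x_a$ for the weight of the pendant edge at $a$. A *cherry* is a pair of leaves with a common neighbour. Let

$$y\oplus z:=\frac{y+z}{1+yz}.$$

On $[0,1]$ this is nondecreasing and concave in each argument. On a tree with three leaves $a,b,c$ we have $w(a)=x_a\oplus x_bx_c$.

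**Lemma 2** *Let $r=2$, allow any edge weights in $[0,1)$, and let $\{a,b\}$ be a cherry with common neighbour $v$.*

1. *Suppose $n\ge4$ and let $e$ be the third edge at $v$. Collapse the cherry by deleting $a,b$ and giving $e$ the weight $x_v:=\theta_e\oplus x_ax_b$. With $v$ standing for $\{a,b\}$, this preserves $w(A)$ for every $A$ that does not separate $a$ from $b$.*

2. *If $a\in A$ and $b\notin A$, then*
$$w(A)=\alpha\,w(A-a)+\beta\,w(A+b), \tag{2}$$
*where $\alpha=\frac{x_a(1-x_b^2)}{1-x_a^2x_b^2}$ and $\beta=\frac{x_b(1-x_a^2)}{1-x_a^2x_b^2}$. Moreover $\alpha+\beta=x_a\oplus x_b$.*

3. *For any leaf $c\notin A$ we have $w(A+c)\ge w(c)w(A)$.*

*Proof:* Put $P=x_ax_b$. For part 1, sum over the state of $v$. This gives $1+\theta_eP$ if the other end of $e$ agrees with $a$ and $b$, and $\theta_e+P$ otherwise. The ratio is $x_v$.

For part 2, let $u_i$ be the total weight of the extensions on $T-\{a,b\}$ that give $v$ state $i$. Then $Z(A)=x_au_0+x_bu_1$, $Z(A-a)=u_0+Pu_1$ and $Z(A+b)=Pu_0+u_1$. Eliminate $u_0$ and $u_1$.

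For part 3 we may assume, by continuity, that all weights are positive. Root the tree at $c$. At each other vertex, take the ratio of the total weights of extensions below it that give it states 1 and 0. This ratio is $\infty$ at leaves in $A$ and 0 at other leaves. At an interior vertex it is the product, over the two child edges $e$, of $\theta_e\oplus(\text{ratio at the child})$. As $y\mapsto\theta_e\oplus y$ increases on $[0,\infty]$, the ratio $\rho(A)$ at the neighbour of $c$ is at least $\rho(\emptyset)$. Hence $Z(A+c)/Z(A)=x_c\oplus\rho(A)\ge x_c\oplus\rho(\emptyset)=w(c)$. □

For general $r$ we need some counting facts. A set $F\subseteq E$ *separates* a partition if no component of $T-F$ contains leaves from two of its blocks. A *cut* of a split is an inclusion-minimal subset of $E$ that separates it. Distances between edges are measured in the line graph of $T$.

**Lemma 3**

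1. *A set $F\subseteq E$ separates at most $2|F|$ splits of any given tree $T'$.*
2. *A cut determines its split, and a split has at most $2^{8j}$ cuts of size $j$.*
3. *For the split of an edge $e$ of $T$, every cut of size $j$ lies within distance $2j$ of $e$. The cuts of size at most 2 are $\{e\}$ and, at each interior end of $e$, the pair of other edges there.*

*Proof:* *Part 1:* Choose one leaf in each component of $T-F$ that has one. The separated splits restrict to distinct splits of the tree induced by $T'$ on these at most $|F|+1$ leaves.

*Parts 2 and 3:* Let $C$ be a cut of size $j$. By minimality, each component of $T-C$ contains a leaf, and adjacent components lie on opposite sides of the split. So $C$ determines the split, and is the set of changes of a two-state extension.

Fix a smallest cut $C_0$, and let $U$ be the set of vertices at which the extensions for $C$ and $C_0$ differ. The edges leaving $U$ form $C\triangle C_0$. A connected set of $m$ interior vertices has $m+2$ boundary edges, so $|U|\le2j$. Each component of $U$ contains an end of an edge of $C_0$, since otherwise $T-C$ would have a leafless component. We can therefore find $U$ by testing the ends of the edges of $C_0$, and then the neighbours of each member found. This takes at most $8j$ yes/no answers, which proves part 2.

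If $C_0=\{e\}$, then $U$ is empty, or is connected, contains an end of $e$ and satisfies $|U|+2=|C\triangle\{e\}|$. Part 3 follows. □

Our main result is the following.

**Theorem 1** *Consider the $N_r$ model on fully resolved trees, and fix values $0<p_-\le p_+<\frac{r-1}{r}$.*

1. *When $r=2$, MC is statistically consistent for every $(T,p)$ with these values if and only if*
$$p_-(1-p_-)\ge\left(\frac{p_+}{1-2p_+}\right)^2. \tag{3}$$

2. *For each $r\ge2$ there is a constant $C_r$, depending only on $r$, such that MC is statistically consistent for every $(T,p)$ with these values if*
$$p_-\ge(1+C_rp_+)\frac{p_+^2}{r-1}. \tag{4}$$
*If $p_-\le p_+^2/(r-1)$, then MC is inconsistent for some four-leaf $(T,p)$ with these values.*

**Remark:** For small $p_+$, condition (1) requires $p_-$ to be at least about $3p_+^2$, while (3) requires about $p_+^2$. When all edges have the same probability $p$, condition (1) holds up to $p\approx0.087$ and (3) holds up to $p\approx0.228$. Part 2 includes the Jukes–Cantor model ($r=4$). It shows that, to leading order, no tree is harder for MC than Felsenstein's four-leaf example.

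**Proof of Theorem 1**

***Part 1:*** For a tree $T'$ put

$$D:=\tfrac12(\Phi(T)-\Phi(T'))=\sum_{\text{splits of }T}w-\sum_{\text{splits of }T'}w.$$

Let $x$ be the least solution in $[0,1]$ of $x=\theta_+\oplus x^2$, and put $t:=x+1/x$. The equation for $x$ is

$$(1-x)\big(\theta_+(1+x+x^2)-x\big)=0.$$

If $p_+\ge\frac14$, then $x=1$ and (3) fails. Otherwise $x<1$ and $t=(1-2p_+)/p_+$. Since $\theta_-+2+1/\theta_-=1/(p_-(1-p_-))$, condition (3) is in all cases equivalent to

$$\theta_-\ge x^2. \tag{5}$$

*Necessity.* Take a central edge of weight $\theta_-$. At each end attach a pendant edge of weight $\varepsilon$, and an edge leading to the root of a complete binary tree of height $j$. Give all the unspecified edges weight $\theta_+$. Collapsing turns each large subtree into a leaf of weight $y_j$, where $y_0=\theta_+$ and $y_{j+1}=\theta_+\oplus y_j^2$. Thus $y_j$ increases to $x$.

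Let $T'$ be obtained by the interchange at the central edge that puts the two large subtrees together. Then $D\to\theta_--y_j^2$ as $\varepsilon\to0$. If (5) fails, then $D<0$ for large $j$ and small $\varepsilon$, and Lemma 1 gives inconsistency.

*Sufficiency.* Assume (5). Then $x^2\le\theta_+=x/(1+x+x^2)$, so $x<0.55$ and $\theta_+<\min(x,\frac13)$. Put

$$M:=x\oplus x^2=\frac{x}{1-x+x^2}=\frac1{t-1},\qquad \Gamma:=x\oplus x=\frac2t.$$

We shall use the inequalities

$$M\le\tfrac43x,\qquad t>2.3>2(1+x^4). \tag{6}$$

Call a weighted tree with at least three leaves *admissible* if its pendant weights lie in $[0,x]$ and its interior weights lie in $[x^2,\theta_+]$. Collapsing a cherry preserves admissibility, and the new pendant weight lies in $[x^2,x]$. Given a leaf $v$, we can collapse cherries not containing $v$ until three leaves remain. In particular $w(v)\ge x_v$.

**Claim 1:** *Let $v$ be a leaf of an admissible tree.*

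- *(a) $w(A)\le M$ whenever $A\ne\emptyset,\mathcal L$.*
- *(b) If two nonempty sets $S,S'$ partition $\mathcal L-v$, then $w(S)+w(S')\le\Gamma(1+w(v))$.*
- *(c) If $x_v\ge x^2$ and $R$ is the split of an edge adjacent to the pendant edge at $v$, then $x\,w(R)\le w(v)$.*

We prove (a) and (b) by induction on $n$. Statement (a) is immediate for $n=3$. For $n\ge4$ there are two disjoint cherries. If $A$ leaves one of them unseparated, collapse it. Otherwise apply (2) to the first. The sets $A-a$ and $A+b$ still separate the second, so the previous case applies to both, and $\alpha+\beta\le1$.

For (b), take a cherry $\{a,b\}$ not containing $v$. If it lies within $S$ or $S'$, collapse it. If $a\in S$ and $b\in S'$, then

$$w(S)+w(S')=\alpha\,[w(S-a)+w(S'+a)]+\beta\,[w(S+b)+w(S'-b)].$$

A bracket containing an empty set equals $1+w(v)$, and any other bracket is at most this by induction. Since $\alpha+\beta\le\Gamma$, (b) follows.

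For (c), collapse to three leaves $v,c,c'$, with $c$ representing $R$. We need $x(x_c+x_vx_{c'})\le x_v+x_cx_{c'}$. This holds because

$$x_c(x-x_{c'})\le x^2(1-xx_{c'})\le x_v(1-xx_{c'}).$$

This proves Claim 1.

Now let $T$ be admissible with $n\ge4$, and let $\{a,b\}$ be a cherry of $T$ that collapses to $v$. Let $S_1,\dots,S_k$ be the leaf sets of the subtrees hanging from the path from $a$ to $b$ in $T'$, in order. We call $k$ the *spread* of the cherry. Form $T'_a$ from $T'$ by deleting $a$, suppressing its neighbour and renaming $b$ as $v$. Let $D_a$ be the value of $D$ for $T'_a$ and the collapsed tree. Define $D_b$ symmetrically.

**Claim 2:**

- *If $k=1$, then $D=D_a$.*
- *If $k=2$, then $D=D_a-d(v)$, where $d(v):=w(S_1+a)-w(v)$.*
- *If $k\ge3$, then $D\ge\min(D_a,D_b)+\min\big(x^2,\ 2M(x-x_a)(x-x_b)\big)$.*

The case $k=1$ is clear. For $k\ge2$ put $U_j:=w(S_1\cup\dots\cup S_j)$ and $V_j:=w(S_{j+1}\cup\dots\cup S_k)$. By (2), the interior edges of the path contribute $W:=\sum_{j=1}^{k-1}(\alpha U_j+\beta V_j)$ to the sum for $T'$. Comparing the splits of the trees gives

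$$D=D_a+w(v)+\sum_{j=2}^{k-1}U_j-W=D_b+w(v)+\sum_{j=1}^{k-2}V_j-W.$$

This settles $k=2$.

For $k\ge3$ we may assume $U_1\ge V_{k-1}$, by exchanging $a$ and $b$. Put $\gamma:=\alpha+\beta$ and average the two expressions with coefficients $\alpha$ and $1-\alpha$:

$$D-\alpha D_a-(1-\alpha)D_b=w(v)-\alpha U_1-\beta V_{k-1}+(1-\gamma)\sum_{j=1}^{k-2}V_j.$$

By Lemma 2(3), $V_1=w(S_1+v)\ge w(v)U_1$. Also $w(v)\ge\omega:=x^2\oplus x_ax_b$. So the right side is at least

$$\omega-\gamma U_1+(1-\gamma)\omega U_1.$$

This is affine in $U_1\in[0,M]$. At $U_1=0$ it is at least $x^2$. At $U_1=M$ it equals

$$M\big(t\omega-\gamma(1+\omega)\big)=\frac{Mt\,(x-x_a)(x-x_b)}{1+x^2x_ax_b},$$

and (6) completes the proof of Claim 2.

**Claim 3:** *$D\ge0$ for every admissible $T$ and every $T'$.*

Take a counterexample with $n$ least, so $n\ge4$. Since $Z_0D$ is affine in each pendant weight, we may assume that all pendant weights are $0$ or $x$. By Claim 2, every cherry of $T$ has spread 2 and has

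$$0<d(v)=\alpha w(S_1)+\beta w(S_2)-w(v).$$

This rules out $x_a=x_b=0$. If $x_a=x_b=x$, then $\alpha=\beta=1/t$ and $w(v)\ge x^2\oplus x^2=2/(t^2-2)$. Claim 1(b) then gives

$$d(v)\le\frac2{t^2}(1+w(v))-w(v)\le0,$$

so this case is also ruled out. Hence every cherry has pendant weights $x$ and $0$. It follows that $x_v\in[x^2,\theta_+]$ and

$$0<d(v)=x\,w(R_v)-w(v), \tag{7}$$

where $R_v$ is the split of an edge adjacent to the pendant edge at $v$ in $T'_a$. By Claim 1(c), $n\ge5$.

Let $v,q$ be the first two vertices of a longest path of interior vertices of $T$. Then $v$ carries a cherry, and the path continues from $q$ along an interior edge. The third neighbour $c$ of $q$ is a leaf or carries a cherry. In the latter case the paths in $T'$ for the two cherries are vertex-disjoint. Indeed, a shared vertex would be adjacent to one leaf of each cherry, so its third edge would be the middle edge of both paths, forcing $n=4$.

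We may therefore apply the case $k=2$ of Claim 2 at $v$, and then at $c$ if $c$ is not a leaf. This gives smaller trees $\tilde T,\tilde T'$ with

$$D=\tilde D-d(v)-d(c),$$

where $d(c):=0$ if $c$ was a leaf. Formula (7) holds in $\tilde T'$ for each collapsed cherry, and $\{v,c\}$ is a cherry of $\tilde T$.

As the third edge at $q$ is interior, $w(v)\ge x_v\oplus x^2x_c$. We deduce that

$$d(v)\le xM-(x_v\oplus x^2x_c)\le\min\big(\tfrac13x^2,\ M(x-x_v)(x-x_c)\big). \tag{8}$$

The bound $x^2/3$ follows from (6). For the other bound, the difference of the two sides is convex in each of $x_v\in[x^2,x]$ and $x_c\in[0,x]$, so it suffices to check the corners.

- When $x_v=x$, the middle expression is negative.
- At $(x^2,0)$, both sides equal $Mx^2(1-x)$.
- At $(x^2,x)$, we have $xM=\frac{x^2+x^3}{1+x^3}\le\frac{x^2+x^3}{1+x^5}=x^2\oplus x^3$.

The last bound in (8) also holds for $d(c)$. Since $d(v)>0$ we have $x_c<x$, so $x_c=0$ if $c$ is a leaf of $T$. Now consider the spread of $\{v,c\}$ in $\tilde T'$.

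If the spread is 1, Claim 1(c) contradicts (7). If it is at least 3, then Claim 2, minimality and (8) give $\tilde D\ge d(v)+d(c)$, so $D\ge0$.

Suppose the spread is 2, with hanging sets $S_1$ next to $v$ and $S_2$ next to $c$. Since $x_v,x_c<\frac13$, we have $w(S_1+v)\le\frac23M<x$. But (7) requires $w(R_v)>x$, so $R_v$ is the split given by $S_1$. Likewise $R_c$, if defined, is given by $S_2$. Write $w(q)=w(\{v,c\})$. There are two subcases.

If $c$ carried a cherry, then (2) gives $w(v)+w(c)=(x_v\oplus x_c)(1+w(q))$. By Claim 1(b),

$$d(v)+d(c)\le(1+w(q))\big(x\Gamma-(x^2\oplus x^2)\big)<0,$$

contrary to (7).

If $c$ is a leaf of $T$, then $x_c=0$, so $w(S_1+v)=x_vw(S_1)\le x_v=w(v)$. Let $\hat D$ be the value of $D$ after also collapsing $\{v,c\}$. Then

$$D=\hat D+w(q)-w(S_1+v)+w(v)-x\,w(S_1)\ \ge\ \hat D+w(q)-x\,w(S_1).$$

Raise $x_v$ to $x$ in $\tilde T$. The tree stays admissible, and its collapse at $\{v,c\}$ is unchanged because $x_c=0$. By Claim 2, the last expression is the value of $D$ for this reweighted tree and $\tilde T'$. It is nonnegative by minimality. This proves Claim 3.

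It remains to exclude $D=0$ for the given model and $T'\ne T$. Keep the interior weights fixed. The polynomial $Z_0D$ is affine in each pendant weight and nonnegative on $[0,x]^n$. The model's pendant weights lie in the interior of this box, so if $D=0$ the polynomial vanishes identically.

Evaluate it with pendant weights $-1$ at two leaves $i,j$ and $1$ at all others. Then $Z(A)=\pm\kappa$, with the minus sign exactly when $A$ separates $i$ from $j$. Here $\kappa=2\prod(1\mp\theta_e)>0$, where the product is over interior edges and the minus sign is taken on the path from $i$ to $j$. Thus

$$Z_0D=2\kappa\,\big(\operatorname{dist}_{T'}(i,j)-\operatorname{dist}_T(i,j)\big).$$

A tree is determined by the distances between its leaves [10], so this is nonzero for some $i,j$. Hence $D>0$, and Lemma 1 gives part 1.

***Part 2:*** The negative assertion uses Felsenstein's construction [2]. Let $T=ab|cd$ and $T'=ac|bd$. These two splits are the only partitions convex on just one of the trees. Give the central edge weight $\theta_-$, the edges at $a,c$ weight $\theta_+$, and those at $b,d$ weight $\varepsilon$. As $\varepsilon\to0$,

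$$\Phi(T)-\Phi(T')\to r(r-1)(\theta_--\theta_+^2).$$

This is negative if $p_-\le p_+^2/(r-1)$, because $1-p_->(1-p_+)^2$.

For the positive assertion write $\theta:=\theta_+$. Assume that $\theta_-\ge\theta^2$ and that $\theta$ is sufficiently small in terms of $r$. All implied constants below depend only on $r$. Put $s:=\max(1,\sum_e\theta_e)$, and note that $n\theta^2=O(s)$.

*A random set of edges.* We use the random-cluster representation [3]. Choose $F\subseteq E$ with probability proportional to

$$r^{\iota(F)}\,\theta_F\prod_{e\notin F}(1-\theta_e),$$

where $\iota(F)$ is the number of leafless components of $T-F$. Expanding each edge factor of $Z$ as $\theta_e+(1-\theta_e)\mathbf 1[h(u)=h(v)]$ gives

$$w(\pi)=\mathbb P(F\text{ separates }\pi).$$

Given the status of all other edges, $e$ belongs to $F$ with probability $\theta_e$ if both its ends are joined to leaves in $T-(F\cup\{e\})$. Otherwise the probability is $r\theta_e/(1+(r-1)\theta_e)$. So $F$ lies stochastically between independent selections with probabilities $\theta_e$ and $r\theta_e$. The same is true of the remaining edges after conditioning on some edges being in $F$. In particular, for $C\subseteq E$ and $0\le j\le r$,

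$$\mathbb E\big[|F|^j\,\mathbf 1_{C\subseteq F}\big]=O\big(r^{|C|}\theta_C(|C|+s)^j\big)=O\big((2r)^{|C|}\theta_C\,s^j\big). \tag{9}$$

If $|C|\le2r$ and $T-C$ has no leafless component, we have the finer bound

$$\mathbb P(C\subseteq F)\le(1+O(\theta))\,\theta_C. \tag{10}$$

To see this, take $e\in C$ and condition on $C\setminus\{e\}\subseteq F$. A leafless component of $T-(F\cup\{e\})$ with $m$ vertices that contains an end of $e$ can be chosen in at most $2\cdot8^m$ ways. At least $\max(1,m+2-2r)$ of its boundary edges lie outside $C$. Summing over $m$, such a component exists with probability $O(\theta)$. So $e\in F$ has conditional probability at most $(1+O(\theta))\theta_e$, and (10) follows by induction on $|C|$.

*Leading terms.* Fix $T'\ne T$. Call an edge or split *common* if it belongs to both trees, and *private* otherwise. We identify the two copies of a common edge. Each tree has the same number $N\ge1$ of private edges. Let $\lambda$ be the total weight of the private edges of $T$, so that $N\theta^2\le N\theta_-\le\lambda\le s$.

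A cut of a split of $T$ is *simple* if it has size at most 2. A cut of a private split of $T'$ is *simple* if it consists of two common edges. In the latter case, the three leaf sets left by the cut partition $\mathcal L$ and are all sides of splits of $T'$. So the two common edges meet the private edge at a vertex of $T'$. Together with Lemma 3(3), this shows that each edge lies in $O(1)$ simple cuts.

For a split $A$ of either tree, let $\hat w(A)$ be the sum of $\theta_C$ over its simple cuts. Let $g$, $y$ and $y'$ be the sums of $\hat w$ over the common splits, the private splits of $T$ and the private splits of $T'$, respectively. Then

$$g=O(s),\qquad y,y'=O(\lambda),\qquad g+y\ge\sum_e\theta_e.$$

**Claim 4:** *We have*

$$y-y'\ge\lambda-N\theta^2, \tag{11}$$

*and, summing over the non-simple cuts $C$ of private splits of $T'$,*

$$\sum_C(2r)^{|C|}\theta_C=O(\theta\lambda). \tag{12}$$

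Contracting the private edges of either tree gives the same tree. Consider a vertex of degree $m\ge4$ in it. Each of $T$ and $T'$ resolves this vertex into a tree with $m-3$ private edges and the same $m$ common edges as pendant edges. Let $H$ and $H'$ be the sums of $\theta_e\theta_{e'}$ over the cherries $\{e,e'\}$ of these two resolutions. The vertex contributes at least $H$ to $y-\lambda$, and at most $H'$ to $y'$. So for (11) it suffices to show $H'-H\le(m-3)\theta^2$.

The difference is affine in each of the $m$ weights, so we may suppose that $j$ of them are $\theta$ and the rest are 0. Then $H'\le j\theta^2/2$. A resolution has at least two disjoint cherries, so $H\ge\max(0,2-m+j)\theta^2$. Hence $H'-H\le\frac{m-2}{2}\theta^2\le(m-3)\theta^2$.

In (12) there are no cuts of size 1. By Lemma 3(2), those of size at least 3 contribute $O(N\theta^3)=O(\theta\lambda)$.

Regard the cuts consisting of two private edges as a graph whose vertices are the private edges of $T$. By Lemma 3(1) and (2), any $j$ vertices span $O(j)$ such pairs. Repeatedly removing a vertex of least degree assigns each pair to one of its members, with $O(1)$ pairs per member. These cuts therefore contribute $O(\theta\lambda)$.

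Finally, fix a private edge $e$ of $T$ and one side $X$ of its split. A cut formed by $e$ and a common edge on that side has a split with side $X\setminus Y$, where $Y\subsetneq X$ is the far side of the common edge. Suppose that two different sets $Y,Y'$ give private splits of $T'$. They are nested or disjoint. If $Y\subsetneq Y'$, then the splits given by $X\setminus Y$ and $Y'$ are incompatible, although both belong to $T'$. If they are disjoint, then compatibility of $X\setminus Y$ and $X\setminus Y'$ forces $X\setminus Y=Y'$, which is common. So there is at most one such cut for each side of $e$. These cuts contribute $O(\theta\lambda)$, which proves Claim 4.

For $1\le k\le r-1$, let $\Phi_k(T')$ be the sum of $w(\pi)$ over the partitions with $k+1$ blocks that are convex on $T'$ but cannot be produced by deleting common edges only. Define $\Phi_k(T)$ in the same way. The omitted partitions are the same for both trees, so

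$$\Phi(T)-\Phi(T')=\sum_{k=1}^{r-1}(r)_{k+1}\big(\Phi_k(T)-\Phi_k(T')\big). \tag{13}$$

**Claim 5:**

$$\Phi_k(T)\ge\frac{(g+y)^k-g^k}{k!}-O(\theta\lambda s^{k-1}), \tag{14}$$

$$\Phi_k(T')\le\frac{(g+y')^k-g^k}{k!}+O(\theta\lambda s^{k-1}). \tag{15}$$

Both main terms are $O(\lambda s^{k-1})$, so factors $1\pm O(\theta)$ on them can be absorbed into the errors.

For (14), take a set $Q$ of $k$ edges of $T$ at pairwise distance at least 3, including a private edge. Every interior vertex keeps at least two edges in $T-Q$. So each component has a leaf, and each remaining edge lies on a path between two leaves of its component. The resulting partition $\pi$ therefore has $k+1$ blocks and is produced by no other set of edges.

The simple cuts of the members of $Q$ are pairwise disjoint. Comparison with independent selection gives

$$w(\pi)\ge(1-O(\theta))\prod_{e\in Q}\hat w(e).$$

The sum of these products over all ordered $k$-tuples with a private entry is $(g+y)^k-g^k$. Tuples with two entries within distance 2 contribute $O(\theta\lambda s^{k-1})$. Indeed, mark one private entry. One of the two close entries is unmarked, and summing over it with the others fixed gives $O(\theta)$. The marked entry gives $O(\lambda)$ and each other entry gives $O(s)$. This proves (14).

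For (15), represent each partition $\pi$ in the sum by a set $Q$ of $k$ edges of $T'$, using as few private edges as possible. At least one is needed. If $F$ separates $\pi$, then $F$ contains a cut of each split in $Q$. Choose one such cut for each. We bound the expected number of partitions in three cases.

*Case 1: the cut of some private split is not simple.* By Lemma 3(1), the other members of $Q$ can be chosen in at most $(2|F|)^{k-1}$ ways. By (9) and (12), the contribution is $O(\theta\lambda s^{k-1})$.

*Case 2: a private split has a simple cut $C$, and a common split has a non-simple cut $C'$.* By Lemma 3(1) and (9), the contribution is at most

$$O(s^{k-2})\sum_C\theta_C\sum_{C'}(2r)^{|C'|}\theta_{C'\setminus C}.$$

Cuts $C'$ disjoint from $C$ contribute $O(n\theta^3)=O(\theta s)$ to the inner sum. By Lemma 3, there are $O(4^j2^{8j})$ cuts $C'$ of size $j\ge3$ that meet $C$, and each has $\theta_{C'\setminus C}\le\theta^{j-2}$. They contribute $O(\theta)$. Since $\sum_C\theta_C=y'$, the total is $O(\theta\lambda s^{k-1})$.

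*Case 3: all $k$ cuts are simple.* The family of cuts determines $Q$, so it suffices to sum, over the families that can occur, the probability that $F$ contains their union.

If $\{e,e'\}$ is the cut of a private split in $Q$, then neither $\{e\}$ nor $\{e'\}$ is in the family. For if $e\in Q$, say, replacing the private split by $e'$ would produce the same partition with fewer private edges.

Join two cuts of the family if they contain edges at distance at most $2r$, and call the connected classes *clusters*. Each edge lies in $O(1)$ possible clusters. The weight of a cluster is the product of $\theta_e$ over its union. The total weight of the possible clusters of each kind is bounded as follows.

- Single cuts have total weight $g=O(s)$ for common splits and $y'=O(\lambda)$ for private splits.
- A cluster of several cuts, all of common splits, covers at least two edges. The total weight is $O(\theta s)$.
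- A cluster of several cuts that involves a private split covers at least three edges, by the preceding paragraph. The total weight is $O(N\theta^3)=O(\theta\lambda)$.

By (9), the probability for a family is at most a constant times the product of its cluster weights. Some cluster involves a private split. Hence the families with a cluster of several cuts contribute $O(\theta\lambda s^{k-1})$.

In each remaining family, let $C$ be the union of the cuts. Then $T-C$ has no leafless component. Such a component would have between 3 and $2k$ boundary edges, hence fewer than $2r$ vertices, and so would join two cuts into one cluster. Thus (10) applies, and these families contribute at most

$$(1+O(\theta))\,\frac{(g+y')^k-g^k}{k!}.$$

This proves Claim 5.

We now combine the estimates. By (11), $y\ge y'$, so

$$(g+y)^k-(g+y')^k\ge(y-y')(g+y)^{k-1}.$$

Also $(r)_{k+1}\ge k!$ and $\sum_{k=1}^{r-1}(g+y)^{k-1}\ge s^{r-2}$. From (11) and (13)–(15), there is a constant $K$, depending only on $r$, with

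$$\Phi(T)-\Phi(T')\ge s^{r-2}\big((1-K\theta)\lambda-N\theta^2\big).$$

As $\lambda\ge N\theta_-$, this is positive whenever

$$(1-K\theta)\,\theta_->\theta^2. \tag{16}$$

Suppose (4) holds. Since $p_-\le p_+$, we have $C_rp_+^2\le r-1$. So a large $C_r$ makes $p_+$, and hence $\theta\le2p_+$, as small as required. Moreover,

$$\theta_-\ge\frac{p_-}{r-1}\ge(1+C_rp_+)(1-p_+)^2\theta^2.$$

For $C_r$ large enough this implies (16), and with it the assumption $\theta_-\ge\theta^2$. Part 2 now follows from Lemma 1. □

## 3 Remarks

Suppose $r=2$ and $p(e)=p$ on every edge. Theorem 1(1) gives consistency on every tree when $(1-p)(1-2p)^2\ge p$, and in particular for $p\le0.228$. The trees used for necessity have two very short pendant edges, so they do not determine the threshold for this special case.

An upper bound comes from the same trees with all weights equal to $\theta$. After collapsing to four leaves,

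$$Z_0D=\theta(1-\theta y_j)^2-(y_j-\theta)^2\ \to\ (1-\theta x)^2(\theta-x^4)\qquad(j\to\infty).$$

The limit is negative when $x^2+x^3>1$, which holds for $p\ge0.2452$. We leave the interval between these two bounds open.

The proof shows that a random character is strictly more likely to be compatible with $T$ than with any other tree. This inequality is preserved by averaging. So consistency also holds if each site independently draws its own function $p$ on $T$ from a fixed distribution, provided that almost every such function satisfies (3) (for $r=2$) or (4).

For $r>2$ the threshold is determined only to leading order. We have not computed $C_r$, and we do not know whether it can be taken independent of $r$. Theorem 1 gives no bound on the number of characters required, and it does not address the parsimony part of the theorem in [11].

## 4 Acknowledgement

The two questions treated here come from Steel [11], as does the idea of normalizing by the constant character and bounding the resulting ratios inductively. The inconsistent examples adapt Felsenstein's long-branch construction [2]. Lemma 2(3) is a case of the classical correlation inequalities for the Ising model [4]. The representation in the proof of part 2 is due to Fortuin and Kasteleyn [3] and has been used before in phylogenetics, for example in [8].
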